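# Nonstationary Linear MDPs: Separate Minimax Rates for Reward Drift and Transition Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear Markov decision processes (MDPs) whose deterministic rewards and transitions drift within variation budgets $B_\theta$ and $B_\mu$, the model of Zhou, Chen, Varshney and Jagmohan. With dimension $d$, horizon $H$ and $K$ episodes, the best published dynamic regret bound has leading term $\tilde O(d^{4/3}H^2(B_\theta+B_\mu)^{1/3}K^{2/3})$. We show that the two budgets enter with different exponents. Given the budgets, a polynomial-time algorithm attains
$$\tilde O\big(\sqrt{dHB_\theta K}+d^{2/3}H^{4/3}B_\mu^{1/3}K^{2/3}\big)$$
for every $B_\theta$, whenever $(dH)^{10}K^{-1/2}\le B_\mu\le (dH)^{-28}K$. A lower bound matches this in all five parameters. For arbitrary budgets we determine the minimax regret up to logarithms and a factor $\sqrt H$. No knowledge of local variations is needed, and initial states may be chosen adaptively.

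## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on function approximation, and the linear MDP (Jin et al., 2020) is the basic model in which this is provably efficient. For a fixed environment and large $K$, the minimax regret is $\tilde\Theta(dH^{3/2}\sqrt K)$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023).

Many environments drift, and their parts may drift at different speeds. In inventory control, prices can move daily while the supply process changes over months. Zhou et al. (2022) model this with one budget $B_\theta$ for rewards and another, $B_\mu$, for transitions. Their tuned bounds and later ones, however, depend on $B=B_\theta+B_\mu$ through $B^{1/3}K^{2/3}$ at best. Are the two kinds of drift equally costly? What is the right dependence on $d$ and $H$? We answer both questions.

We keep their setting: deterministic rewards, bandit feedback, adversarial initial states and dynamic regret. As in their main theorem, the total budgets are known. Our contributions are the following.

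- We prove a lower bound of order $\min\{HK,\ \sqrt{dHB_\theta K}+d^{2/3}H^{4/3}B_\mu^{1/3}K^{2/3}+dH^{3/2}\sqrt K\}$ (Theorem 1).
- We give `Split-LSVI`, which pays only $\tilde O(\sqrt{dHB_\theta K})$ for reward drift. Its efficient version improves the published bounds for all budgets. Its inefficient version is always optimal in $d,K,B_\theta,B_\mu$ (Theorem 2).
- We give `Sharp-Split-LSVI`, which is efficient and also optimal in $H$, for $B_\mu$ in the range stated in the abstract (Theorem 3).

| Result | Drift terms, up to logarithms | Needs |
|---|---|---|
| Zhou et al. (2022) | $d^{5/4}H^2B^{1/4}K^{3/4}$ | no local variations |
| Zhou et al. (2022) | $d^{4/3}H^2B^{1/3}K^{2/3}$ | local variations |
| Wei & Luo (2021) | $d^{4/3}H^2B^{1/3}K^{2/3}$ | no budgets |
| Theorem 2, efficient | $\sqrt{dHB_\theta K}+dH^{5/3}B_\mu^{1/3}K^{2/3}$ | total budgets |
| Theorem 2, inefficient | $\sqrt{dHB_\theta K}+d^{2/3}H^{5/3}B_\mu^{1/3}K^{2/3}$ | total budgets |
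| Theorem 3, efficient | $\sqrt{dHB_\theta K}+d^{2/3}H^{4/3}B_\mu^{1/3}K^{2/3}$ | total budgets, range of $B_\mu$ |

For example, with $B_\mu=1$ and $B_\theta=K^{1/3}$ the rate in $K$ drops from $K^{7/9}$ to $K^{2/3}$. With $B_\mu=0$ and $B_\theta=1$ it drops from $K^{2/3}$ to $K^{1/2}$.

### 1.1 Related Works

**Nonstationary bandits.** The rate $B^{1/3}K^{2/3}$ is optimal for noisy rewards (Besbes et al., 2014). For linear bandits, Cheung et al. (2019) prove a lower bound with the factor $d^{2/3}$, and Hu et al. (2026) obtain $d^{5/6}$ with changing action sets. Low noise is known to help. A square-root rate for finitely many noiseless arms goes back to Wei et al. (2016) and is characterized by X. Zhang (2026). Wang et al. (2024) study variance-dependent bounds for linear bandits. Our reward term extends this phenomenon to linear MDPs.

**RL with function approximation.** The optimal stationary algorithms weight each sample by the variance of one fixed optimal value function (He et al., 2023; Agarwal et al., 2023). That device is unavailable here, because the same transition data must serve many reward functions. We do use the law of total variance (Azar et al., 2017), reference value functions (Z. Zhang et al., 2020) and global optimism (Zanette et al., 2020).

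Our estimator combines the known/unknown test of Li et al. (2008), accuracy levels (Chu et al., 2011; Vial et al., 2022) and uncertainty weights (He et al., 2022). It also keeps the covariance of recursive least squares bounded below, a classical device in adaptive control (Goodwin & Sin, 1984). One step of our analysis is a sample-compression argument (Littlestone & Warmuth, 1986) that uses a dominating measure, as in smoothed online learning (Haghtalab et al., 2021).

**Nonstationary RL.** Mao et al. (2021) treat tabular MDPs. For linear MDPs, Touati & Vincent (2020) match the first row of the table. The reduction of Wei & Luo (2021) gives the best published rate, with an additive $d^{3/2}H^2\sqrt K$. It needs no budgets, which is an advantage over our algorithms. Its framework fixes the value of each policy in advance, so it does not cover adaptive initial states.

Section 2 defines the problem and Section 3 gives the lower bound. Sections 4 and 5 present the algorithms, and Section 6 concludes. Full proofs are in the appendices.

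**Notation.** Let $T=KH$, $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$ and $[y]_c=\min\{\max\{y,0\},c\}$. The failure probability is $p$, and $\iota=\log(10dT/p)$. The notation $\tilde O$ hides powers of $\iota$. We put $\kappa=c\iota$ for a large absolute constant $c$, and assume $d\ge4$ and $H\ge2$.

## 2 Preliminaries

The state space $\mathcal S$ is measurable and the action set $\mathcal A$ is finite. Ties are broken by a fixed order. In episode $k$ an adversary who sees the past picks $s_1^k$, and the learner picks a policy $\pi^k$. At step $h$ it plays $a_h^k$, observes the deterministic reward $r_h^k(s_h^k,a_h^k)\in[0,1]$, and moves to $s_{h+1}^k\sim\mathbb P_h^k(\cdot\mid s_h^k,a_h^k)$. With $V^\pi_{h,k}$ and $V^*_{h,k}$ the value functions of the $k$-th MDP,
$$\text{Dyn-Reg}(K)=\sum_{k=1}^K\big[V^*_{1,k}(s_1^k)-V^{\pi^k}_{1,k}(s_1^k)\big].$$

### 2.1 Linear Markov Decision Process

For an $\mathbb R^d$-valued measure $\nu$, let $\|\nu\|=\sup_{|f|\le1}\|\int f\,d\nu\|_2$.

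**Definition 1.** There is a known map $\phi$ with $\|\phi(s,a)\|_2\le1$ such that $r_h^k=\phi^\top\theta_{h,k}$ and $\mathbb P_h^k=\phi^\top\mu_{h,k}$. The unknown parameters are fixed in advance and satisfy $\|\theta_{h,k}\|_2,\|\mu_{h,k}\|\le\sqrt d$ and
$$\sum_{k\ge2}\sum_h\|\theta_{h,k}-\theta_{h,k-1}\|_2\le B_\theta,\qquad \sum_{k\ge2}\sum_h\|\mu_{h,k}-\mu_{h,k-1}\|\le B_\mu .$$

**Remark 1.** Earlier papers write a Euclidean norm of the concatenation $(\mu(s))_{s}$. Taken literally, that norm cannot control regret: splitting each state into $n$ copies divides it by $\sqrt n$ and leaves the problem unchanged. The proofs of Zhou et al. (2022) use $|(\mathbb P_h^l-\mathbb P_h^k)V|\le HB_\mu$, which is what our norm provides. It is at most the Euclidean norm of the vector of coordinatewise total variations. Our comparisons use this reading.

We identify $(s,a)$ with $x=\phi(s,a)$ and write $x_h^k=\phi(s_h^k,a_h^k)$ and $\mathbb P_h^kV(x)=x^\top\int V d\mu_{h,k}$. For a function $F$ of features, let $F^\vee(s)=\max_aF(\phi(s,a))$. All value functions vanish at step $H+1$.

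## 3 Minimax Regret Lower Bound

**Theorem 1.** For all $d,H,K,B_\theta,B_\mu$ and every algorithm, some instance of Definition 1 has
$$\mathbb E\,\text{Dyn-Reg}(K)=\Omega\Big(\min\Big\{HK,\ \sqrt{dHB_\theta K}+d^{2/3}H^{4/3}B_\mu^{1/3}K^{2/3}+dH^{3/2}\sqrt K\Big\}\Big).$$

*Proof sketch.* For rewards, we hide a short pulse on one of $d-1$ otherwise bad actions. The learner either pays to search or misses the pulse. For transitions, we redraw a normalized version of the instance of Zhou et al. (2021) in blocks, following Besbes et al. (2014) and Zhou et al. (2022). See Appendix A. ∎

## 4 `Split-LSVI` Algorithm

### 4.1 Algorithm Description

The main tool is a regression rule whose bias on the points it knows is a constant times the path length of the parameter.

**Capped filter.** A filter with gain $\gamma\in(0,1]$ starts from $\hat w=0$ and $\Lambda=\lambda I$, where $\lambda=(10dT)^{-4}$. Let $\Sigma$ be $\Lambda^{-1}$ with entries rounded to the nearest multiple of $1/d$. The filter *knows* $x$ if $x^\top\Sigma x\le5$. Thus known features have $\|x\|_{\Lambda^{-1}}\le3$, and unknown features have $\|x\|_{\Lambda^{-1}}\ge2$.

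When offered $(x,y)$, the filter ignores it if $x$ is known. Otherwise it *accepts* it and sets
$$\omega=\frac{\gamma}{\|x\|^2_{\Lambda^{-1}}},\quad \Lambda^+=\Lambda+\omega xx^\top,\quad \hat w\leftarrow\hat w+\omega(\Lambda^+)^{-1}x\,(y-x^\top\hat w),\quad \Lambda\leftarrow\min(\Lambda^+,I).$$
The last operation truncates eigenvalues at 1. Acceptance does not depend on the labels, and $\hat w$ is linear in them.

**Rewards.** A gain-1 filter for step $h$ is offered the observed rewards. Put $\bar r_h(x)=[x^\top\hat w]_1$ if it knows $x$. Otherwise call $x$ *reward-unknown* and put $\bar r_h(x)=1$.

**Transitions.** A *bank* for step $h$ consists of filters with gains $1,\frac12,\dots,2^{-\lceil\log_2K\rceil}$. Each is offered every transition at step $h$. Write $\hat w(V)$ for a filter's output on the labels $V(s_{h+1}^i)$.

Let $\gamma_h(x)$ be the smallest gain whose filter knows $x$, and put $\hat{\mathbb P}_hV(x)=x^\top\hat w(V)$ for that filter. If no filter knows $x$, put $\gamma_h(x)=2$ and $\hat{\mathbb P}_hV(x)=0$.

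**Algorithm 1** (`Split-LSVI`, with parameters $m,N,\beta$).

1. Restart the reward filters every $m$ episodes and the banks every $N$ episodes.
2. Before each episode, compute $Q_h$ and $V_h=Q_h^\vee$ by one of two rules.
   - *Bonus rule.* For $h=H,\dots,1$, set $Q_h=\bar r_h+[\hat{\mathbb P}_hV_{h+1}+\beta\gamma_h]_{H-h}$.
   - *Global rule.* Let $\mathcal N$ be a minimal $1/T$-net of the ball of radius $H\sqrt d$. Among all $Q_h(x)=[x^\top w_h]_H$ with $w_1,\dots,w_H\in\mathcal N$, maximize $V_1(s_1^k)-\sum_h\psi_h$, where $\psi_h=\sup_x(Q_h-\bar r_h-\hat{\mathbb P}_hV_{h+1}-\beta\gamma_h)(x)$.
3. Act greedily for $Q_h$ and offer the observations to the filters.

The bonus rule evaluates functions only at visited states, so it runs in time polynomial in $d,H,K,|\mathcal A|$. The global rule does not.

### 4.2 Regret Analysis

**Lemma 1.** A filter with gain $\gamma$ accepts at most $12d\iota/\gamma$ points. Suppose it starts in episode $\tau$, and the label offered in episode $i$, if any, is $x_i^\top w_i+\xi_i$. Let $e$ be its output on the labels $\xi_i$. Then at the start of episode $k$, every known $x$ satisfies
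$$|x^\top(\hat w-w_k)|\le3\|e\|_\Lambda+3\sqrt\lambda\|w_\tau\|_2+3\sum_{i=\tau+1}^k\|w_i-w_{i-1}\|_2. \tag{1}$$
Moreover, put $Z=\|e\|_\Lambda^2$, $z=x^\top e$ and $\bar\omega=\omega/(1+\gamma)$. Accepting $(x,\xi)$ increases $Z$ by at most
$$\bar\omega(2\xi z-z^2+\gamma\xi^2)\le\gamma\xi^2/4,\qquad\text{where }\ \bar\omega\le\gamma/4,\quad \bar\omega^2z^2\le\gamma^2Z/4. \tag{2}$$

We suppress the episode index from now on. Let $\rho_h$ be $1/(6dT)$ plus 3 times the variation of $\theta_h$ since the reward filter started. Let $\delta_h$ be $1/(6dT)$ plus $3H$ times the variation of $\mu_h$ since the bank started. By (1),
$$-\rho_h\le\bar r_h(x)-r_h^k(x)\le\rho_h+\mathbf 1\{x\text{ reward-unknown}\}. \tag{3}$$

For a transition filter, let $e(G)$ be its output on the noise $\xi_h^i(G)=G(s_{h+1}^i)-\mathbb P_h^iG(x_h^i)$. For $|V|\le H$ and known $x$, (1) gives
$$|x^\top\hat w(V)-\mathbb P_h^kV(x)|\le3\|e(V)\|_\Lambda+\delta_h. \tag{4}$$

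**Lemma 2.** Let $D\ge d$ and $R\ge1/d$. Let $\mathcal G$ be a fixed class of functions bounded by $R$, with a sup-norm $1/(dK)$-net of size $e^{O(D\iota^2)}$. With probability $1-p/8$, every transition filter satisfies $3\|e(G)\|_\Lambda\le\kappa R\sqrt{D\gamma}$ at all times and for all $G\in\mathcal G$.

For such a class with $R=H$, (4) and the AM-GM inequality give, for every $\beta>0$,
$$|\hat{\mathbb P}_hV-\mathbb P_h^kV|\le\beta\gamma_h+\delta_h+\kappa^2H^2D/\beta. \tag{5}$$
This also holds where $\gamma_h=2$, since the error there is at most $H\le\kappa H\sqrt{2D}$.

**Theorem 2.** Let $D=d^2$ for the bonus rule and $D=d$ for the global rule. Set
$$m=\min\{K,\lceil\sqrt{dHK/B_\theta}\rceil\},\quad N=\min\{K,\lceil(\sqrt{dD}HK/B_\mu)^{2/3}\rceil\},\quad\beta=\kappa H\sqrt{DN/d}.$$
For all budgets, with probability $1-p$,
$$\text{Dyn-Reg}(K)=\tilde O\big(\sqrt{dHB_\theta K}+(dD)^{1/3}H^{5/3}B_\mu^{1/3}K^{2/3}+\sqrt{dD}\,H^2\sqrt K\big).$$

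*Proof sketch.* Each reward restart costs $\tilde O(dH)$, and reward drift costs $O(mB_\theta)$ in total. The transition data survive these restarts. See Appendix B. ∎

**Remark 2.** For $D=d$, the three terms exceed those of Theorem 1 by the factors $1$, $H^{1/3}$ and $H^{1/2}$, up to logarithms. The square-root term needs deterministic rewards, by the lower bound of Besbes et al. (2014).

## 5 `Sharp-Split-LSVI`: a Minimax-Optimal Algorithm

### 5.1 Algorithm Description

To improve the dependence on $H$, the bonus at step $h$ should reflect that step's share of the total variance. These shares move with the rewards. We therefore let a step whose share is unusually large use a longer window of data. This happens rarely enough to keep the extra bias small. A coarse model supplies the shares, and a backup planner takes over when the coarse model is badly out of date.

Set
$$N=\lceil(d\sqrt HK/B_\mu)^{2/3}\rceil,\qquad m=\min\{N,\lceil\sqrt{dHK/B_\theta}\rceil\},\qquad L=d^5H^6N,$$
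$$\epsilon=dH^{3/2}/\sqrt N,\qquad\eta=1/(dH),\qquad\gamma_0=(3\kappa d^2H^2)^{-2}.$$
Let $J$ be the least integer with $2^J>H$.

**Schedule.** Time is cut into *stages* of $L$ episodes. In each stage, every step has a fresh *coarse filter* of gain $\gamma_0$, which is offered all transitions at that step. A *segment* ends with the stage, or after any episode in which a coarse filter accepts a point.

For each $W\in\{N,2N,\dots,2^JN\}$, every segment is cut from its start into *$W$-windows* of $W$ episodes. Each window has fresh banks, which define $\hat{\mathbb P}^W_h$, $\gamma_h^W$ and $\delta_h^W$.

Every segment is also cut into *reward epochs* of $m$ episodes. Each epoch has two fresh sets of reward filters, one for the main planner and one for the backup. Below, $\bar r_h$ refers to the main set.

**Reference functions.** Round the coarse filter's $\hat w(V)$ coordinatewise to the nearest multiple of $\eta/d$, and call the result $\tilde w(V)$. Put $\tilde{\mathbb P}_hV(x)=[x^\top\tilde w(V)]_{H-h}$ if the coarse filter knows $x$, and $\tilde{\mathbb P}_hV(x)=H-h$ otherwise. For $0\le j\le J$ define
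$$\tilde q_h=\tilde{\mathbb P}_h\tilde V_{h+1},\qquad\tilde V_h=(\bar r_h+\tilde q_h)^\vee,\qquad U_h^j=\begin{cases}\tilde q_h^{\,\vee}&\text{if }2^j\mid h,\\(\tilde{\mathbb P}_hU^j_{h+1})^\vee&\text{otherwise.}\end{cases} \tag{6}$$
The sequence $U^j$ approximates $\tilde V$ using only $\lfloor H/2^j\rfloor$ weight vectors.

**Choice of window.** Let $i$ range over the earlier episodes of the current $W$-window. Define
$$\hat S_h^W=1+\sum_{j=0}^J\sum_i\big(U^j_{h+1}(s^i_{h+1})-\tilde{\mathbb P}_hU^j_{h+1}(x_h^i)\big)^2,\qquad u_h^W=\frac1H+\frac{\hat S_h^W}{\sum_{h'}\hat S_{h'}^W}.$$
Let $A_h^W$ be $W/H$ plus the sum of the values that $u_h^W$ took in those earlier episodes. Let $W_h$ be the smallest $W$ with
$$Nu_h^W\le2A_h^W. \tag{7}$$
The largest $W$ always qualifies, since $u_h^W\le2$. Put $\beta_h=\kappa^2H\sqrt{W_hu_h^{W_h}}$, so that $\beta_h\ge\kappa^2\sqrt{HN}$.

**Algorithm 2** (`Sharp-Split-LSVI`). In each episode:

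1. Compute (6), $W_h$ and $\beta_h$.
2. *Main planner.* Set $Q_h=\bar r_h+q_h$ and $V_h=Q_h^\vee$. Here $q_h=H-h$ on features unknown to the coarse filter, and elsewhere
$$q_h=\Big[\min\big\{\tilde q_h+(H-h+1)\eta,\ \hat{\mathbb P}_h^{W_h}V_{h+1}+\beta_h\gamma_h^{W_h}\big\}\Big]_{H-h}.$$
3. *Backup planner.* Compute $Q_h',V_h'$ by the bonus rule, using the backup reward filters, the $N$-window banks and $\beta=\kappa^2\sqrt{HN}$.
4. If $V_1'(s_1^k)-dH\epsilon>V_1(s_1^k)$, act greedily for $Q'$. Otherwise act greedily for $Q$, with one exception. When the greedy action is reward-unknown, play instead the reward-unknown action with the largest $\tilde q_h$.
5. Offer the transitions to all current transition filters. Offer the rewards only to the filters of the planner that was followed.

This also runs in time polynomial in $d,H,K,|\mathcal A|$.

### 5.2 Regret Analysis

**Theorem 3.** Suppose $(dH)^{10}K^{-1/2}\le B_\mu\le(dH)^{-28}K$. For every $B_\theta\ge0$, with probability $1-p$, Algorithm 2 has
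$$\text{Dyn-Reg}(K)=\tilde O\big(\sqrt{dHB_\theta K}+d^{2/3}H^{4/3}B_\mu^{1/3}K^{2/3}\big).$$

*Proof sketch.* A union bound over all value functions would lose factors of $d$ and $H$. We instead write $V$ as a sum of differences along $U^J,\dots,U^0,\tilde V,V$. A difference of size $2^j$ is described by only $\tilde O(dH/2^j)$ bits. The difference $\tilde V-U^0$ is determined by the few states at which reward samples were accepted, because of the exception in line 4. Rule (7) then controls both the bonuses and the bias. See Appendix C. ∎

Taking $p=1/T$ and using Theorem 1 gives the minimax rate.

**Corollary 1.** In this range, the minimax expected dynamic regret is
$$\tilde\Theta\big(\min\{HK,\ \sqrt{dHB_\theta K}+d^{2/3}H^{4/3}B_\mu^{1/3}K^{2/3}\}\big).$$

**Remark 3.** Theorem 2 of Zhou et al. (2022) states a lower bound of order $d^{5/6}H^{5/3}B^{1/3}K^{2/3}$. By Theorem 3 it cannot hold under Definition 1. Its proof charges the change of one step rather than $H$ steps, and omits the factor $\sqrt d$ from normalizing the features. Restoring both gives $d^{2/3}H^{4/3}$.

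## 6 Conclusion and Future Work

Reward drift and transition drift have different minimax exponents in linear MDPs, and one efficient algorithm attains both. Two limitations remain. First, our algorithms need the total budgets, and adapting to both without this knowledge is open. Second, the range in Theorem 3 is nonempty only when $K$ exceeds a large power of $dH$, which we have not optimized. Outside that range, a gap of at most $\sqrt H$ remains, up to logarithms.

## A Proofs in Section 3

It suffices to prove the transition and reward bounds separately, each truncated at $HK$.

**Transitions.** Let
$$n=d-2,\qquad N=\min\{K,\lceil(d\sqrt HK/B_\mu)^{2/3}\rceil\},\qquad\Delta=\min\Big\{\frac1{4H},\frac n{8\sqrt{NH}}\Big\}.$$
There is an initial state $\mathsf o$ with reward 0 and an absorbing state $\mathsf g$ with reward 1. For $a,v_h\in\{\pm1\}^n$, set
$$\phi(\mathsf o,a)=\tfrac1{\sqrt2}\big(1,0,\tfrac a{\sqrt n}\big),\qquad\phi(\mathsf g,a)=\theta=(0,1,0),$$
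$$\mu_h(\mathsf g)=\Big(\tfrac{\sqrt2}{2H},\,1,\,\tfrac{\sqrt2\Delta v_h}{\sqrt n}\Big),\qquad\mu_h(\mathsf o)=\Big(\sqrt2-\tfrac{\sqrt2}{2H},\,0,\,-\tfrac{\sqrt2\Delta v_h}{\sqrt n}\Big).$$
Then $\|\mu_h\|^2\le3+8\Delta^2\le d$, and
$$\mathbb P_h(\mathsf g\mid\mathsf o,a)=\frac1{2H}+\frac{\Delta\langle a,v_h\rangle}n\in\Big[\frac1{4H},\frac3{4H}\Big].$$

Draw the $v_h$ independently and uniformly in each of $\lfloor K/N\rfloor$ blocks of $N$ episodes, and keep the last draw afterwards. A redraw changes each $\mu_h$ by at most $6\Delta$. So the variation is zero if $N=K$, and otherwise at most $6\Delta HK/N\le B_\mu$.

Every policy stays at $\mathsf o$ throughout with probability at least $1/4$. Hence $V^*_{h+1}(\mathsf g)-V^*_{h+1}(\mathsf o)\ge(H-h)/4$. A policy that plays $a_h$ at $(\mathsf o,h)$ therefore has regret at least
$$\sum_h\frac14\cdot\frac{2\Delta}n\,|\{l:a_{h,l}\ne v_{h,l}\}|\cdot\frac{H-h}4.$$

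Flipping one coordinate of one $v_h$ changes the law of the block by KL divergence at most $N\cdot8H(2\Delta/n)^2\le1/2$. By Pinsker's inequality, each coordinate is wrong with probability at least $1/4$ in each episode of the block. The expected regret per episode is thus at least $\Delta H^2/128$.

The total is $\Omega(\min\{HK,dH^{3/2}K/\sqrt N\})$. This is $\Omega(HK)$ if $N=1$. Otherwise, substituting $N$ gives the last two terms of the theorem.

**Rewards.** If $K<d$ or $B_\theta<8H$, the reward bound follows from the bound $\Omega(\min\{HK,dH^{3/2}\sqrt K\})$ just proved. Otherwise take one state and $d$ actions with coordinate features. Action 1 pays $1/2$. The others pay 0 except during a pulse.

Let $g=\lceil\sqrt{2HK/((d-1)B_\theta)}\rceil$ and $\ell=(d-1)g$. A block consists of $g$ intervals of $\ell$ episodes, and $2HK/B_\theta\le g\ell\le K$. Independently for each complete block and each step, choose one of the $\ell$ pairs (action $\ne1$, interval) uniformly. That action pays 1 during that interval. The variation is at most $2HK/(g\ell)\le B_\theta$.

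Fix a block, a step, all other pulses and the learner's randomness. Consider the run without this pulse, and its first $\lfloor\ell/2\rfloor$ plays of actions $\ne1$ at this step in this block. With probability at least $1/2$, none of them hits the pulse.

On that event, if all $\lfloor\ell/2\rfloor$ plays exist, the true run also makes them and loses at least $1/2$ on each. If there are fewer, the true run never finds the pulse and loses at least $\ell/2$. So the expected loss is at least $\ell/12$. Summing over blocks and steps gives $HK/(24g)=\Omega(\min\{HK,\sqrt{dHB_\theta K}\})$. ∎

## B Proofs in Section 4

**Proof of Lemma 1.** We always have $\lambda I\preceq\Lambda\preceq I$ and $\omega\le\gamma/4$. Passing to $\Lambda^+$ raises $\log\det\Lambda$ by $\log(1+\gamma)$. The ordered eigenvalues satisfy $\lambda_l^+\ge\lambda_l$ and $\lambda_l\le1$. So truncation lowers $\log\det$ by at most
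$$\sum_l(\lambda_l^+-1)_+\le\sum_l(\lambda_l^+-\lambda_l)=\omega\|x\|_2^2\le\gamma/4.$$
The net gain is at least $\gamma/3$. The total gain is at most $d\log(1/\lambda)\le4d\iota$, which proves the count.

The update reads $e^+=(\Lambda^+)^{-1}(\Lambda e+\omega\xi x)$. The Sherman–Morrison formula gives
$$\|e^+\|_{\Lambda^+}^2=Z+2\omega\xi z+\omega\gamma\xi^2-\frac{\omega(z+\gamma\xi)^2}{1+\gamma}=Z+\bar\omega(2\xi z-z^2+\gamma\xi^2).$$
Truncation only decreases this norm. Since $2\xi z-z^2\le\xi^2$ and $z^2\le\|x\|^2_{\Lambda^{-1}}Z=\gamma Z/\omega$, we obtain (2).

Finally, consider $\hat w-e-w_i$. Within episode $i$ it follows the same update with $\xi=0$, so its $\Lambda$-norm does not increase. Replacing $w_i$ by $w_{i+1}$ adds at most $\|w_{i+1}-w_i\|_2$, because $\Lambda\preceq I$. Its initial norm is $\sqrt\lambda\|w_\tau\|_2$. The Cauchy–Schwarz inequality gives (1). ∎

**Proof of Lemma 2.** A transition filter is determined by its step, gain and starting episode. For the analysis, let each one run until episode $K$. Apply Lemma 6(a) and a union bound over these filters and over a net contained in $\mathcal G$. This gives $\|e(G)\|_\Lambda^2=O(\gamma R^2D\iota^2)$ on the net. By (2), $\|e(G-G')\|_\Lambda\le\sqrt{\gamma K}\|G-G'\|_\infty$, which extends the bound to $\mathcal G$. ∎

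**Covering numbers.** For the global rule, each $V_h$ lies in a fixed class of size $e^{O(d\iota)}$, so $D=d$ is valid.

Let $\mathcal V$ contain 0 and all functions of the forms $V_h,V'_h,\tilde V_h,U_h^j$ used by the bonus rule and Algorithm 2. Each is specified by $O(\iota)$ known sets, $O(\iota)$ weight vectors and one bonus coefficient.

- By the rounding of $\Lambda^{-1}$, there are $e^{O(d^2\iota)}$ possible known sets.
- By (2), the weight vectors have norm $O(H\sqrt{K/\lambda})$.
- The coefficient may be taken at most polynomial in $d$ and $T$, since larger values only saturate the truncation.

For fixed sets, the function is $O(1)$-Lipschitz in each remaining parameter. Hence $D=d^2$ is valid for $\mathcal V$ and for every subset of $\mathcal V-\mathcal V$.

**Proof of Theorem 2.** Work on the events of Lemmas 2 and 7. Put $c_h=\rho_h+\delta_h+\kappa H\sqrt{dD/N}$. By (3) and (5), every candidate $V_{h+1}$ satisfies
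$$-c_h\le(\bar r_h+\hat{\mathbb P}_hV_{h+1}+\beta\gamma_h)-(r_h^k+\mathbb P_h^kV_{h+1})\le c_h+2\beta\gamma_h+\mathbf 1\{\text{reward-unknown}\}. \tag{8}$$

For the bonus rule, the error $E_h$ of Lemma 7 obeys the same two bounds, because $\mathbb P_h^kV_{h+1}\in[0,H-h]$. In particular $V_1\ge V^*_{1,k}-\sum_hc_h$.

For the global rule, the optimal $Q$-functions are linear with weights of norm at most $H\sqrt d$. By (8), the nearest net points have $\psi_h\le c_h+2/T$. So the maximizer satisfies
$$V_1(s_1^k)-\sum_h\psi_h\ge V_{1,k}^*(s_1^k)-\sum_hc_h-3/K.$$
Its error $E_h$ is at most $\psi_h$ plus the right side of (8), so the $\psi_h$ cancel in the regret.

In both cases, Lemma 7(b) gives
$$\text{Dyn-Reg}(K)\le\sum_{k,h}\big[2c_h+2\beta\gamma_h(x_h^k)+\mathbf 1\{x_h^k\text{ reward-unknown}\}\big]+\tilde O(H^2\sqrt K).$$
Unless $\gamma_h(x_h^k)$ is the smallest gain, the filter with gain $\gamma_h(x_h^k)/2$ accepts $x_h^k$. By Lemma 1, over the life of one bank,
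$$\sum_k\gamma_h(x_h^k)=O(d\iota^2). \tag{9}$$
Also $\sum_{k,h}\rho_h\le3mB_\theta+1$ and $\sum_{k,h}\delta_h\le3HNB_\mu+1$. There are at most $12dH\iota\lceil K/m\rceil$ reward-unknown visits. Therefore
$$\text{Dyn-Reg}(K)=\tilde O\big(dHK/m+mB_\theta+\sqrt{dD}\,H^2K/\sqrt N+HNB_\mu\big).$$
Substitute $m$ and $N$. If a quantity under a ceiling is below 1, the claimed bound exceeds $HK$ and holds trivially. ∎

## C Proofs in Section 5

The hypothesis of Theorem 3 implies
$$N\ge(dH)^{19},\qquad L\le2K,\qquad K_0:=18dH^2B_\mu L\le36K/(dH). \tag{10}$$
In particular, $d\epsilon\le\eta$.

Call a stage *calm* if the variation of $\mu$ inside it, summed over steps, is at most $\eta/(18H)$. This is a deterministic property. At most $K_0/L$ stages are not calm.

Let $\mathcal E$ be the event of Lemma 2 for two classes: $\mathcal V$ with $R=H$, and $\{G\in\mathcal V-\mathcal V:\|G\|_\infty\le3/d\}$ with $R=3/d$. It has probability at least $1-p/4$. On $\mathcal E$, (5) gives, for all $V\in\mathcal V$, all $W$ and all $\beta\ge\kappa^2\sqrt{HN}$,
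$$|\hat{\mathbb P}^W_hV-\mathbb P_h^kV|\le\beta\gamma^W_h+\delta^W_h+d\epsilon. \tag{11}$$

In a calm stage, for each episode $i$ of the current segment and each $V\in\mathcal V$ with values in $[0,H-h]$, we also have
$$|\tilde{\mathbb P}_hV(x)-\mathbb P_h^iV(x)|\le\eta\qquad\text{if the coarse filter knows }x. \tag{12}$$
Indeed, the noise and drift terms in (4) and the rounding error are each at most $\eta/3$.

**Lemma 3.** On $\mathcal E$, in every episode of a calm stage, $\|q_h-\tilde q_h\|_\infty\le3/d$ and
$$q_h\ge\min\{\mathbb P_h^kV_{h+1},\ \hat{\mathbb P}_h^{W_h}V_{h+1}+\beta_h\gamma_h^{W_h}\}. \tag{13}$$

*Proof.* We show by backward induction that
$$-3(H-h+1)\eta\le q_h-\tilde q_h\le(H-h+1)\eta.$$
The same bounds then hold for $V_h-\tilde V_h$.

On features unknown to the coarse filter, $q_h=\tilde q_h=H-h$, and all claims hold. On the other features, the upper bound holds by definition. The induction hypothesis and (12) give $\mathbb P_h^kV_{h+1}\le\tilde q_h+(H-h+1)\eta$, which implies (13). Since $\delta_h^W\le\eta$ and $d\epsilon\le\eta$, (11) and (12) now give
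$$q_h\ge\mathbb P_h^kV_{h+1}-2\eta\ge\tilde q_h-3(H-h)\eta-3\eta.\qquad∎$$

The next lemma replaces the total slack $dH\epsilon$ in (11) by $\tilde O(\epsilon)$.

**Lemma 4.** On $\mathcal E$, outside an event of probability $p/2$, every episode of a calm stage has numbers $\sigma_h\ge0$ with $\sum_h\sigma_h=\tilde O(\epsilon)$ and
$$|\hat{\mathbb P}_h^{W_h}V_{h+1}-\mathbb P_h^kV_{h+1}|\le\beta_h\gamma_h^{W_h}+\delta_h^{W_h}+\sigma_h.$$

*Proof.* Fix the episode $k$, a candidate first episode $\tau$ of its segment, a length $W$ and a gain $\gamma$. A union bound over these, and over $j$ and $h$, adds only $O(\iota)$ to each logarithmic confidence term.

Condition on the history before $\tau$, and define $\tilde{\mathbb P}_h$ from the coarse filters at the start of $\tau$. These maps are now fixed, as are the starts of the current window and reward epoch. They agree with the algorithm's whenever the segment does start at $\tau$.

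Below, $i$ ranges over the earlier episodes of the window. The coarse filters know every $x_h^i$, since otherwise the segment would have ended.

*Step 1: a chain of approximations.* Put $U^{J+1}=0$ and $G^j=U^j-U^{j+1}$. Then
$$V=\sum_{j=0}^JG^j+(\tilde V-U^0)+(V-\tilde V). \tag{14}$$
If $2^j\mid h$ or $h=H+1$, then $\tilde V_h-U_h^j\in[0,1]$. By (12), each other backward step widens this interval by at most $2\eta$ below and $1+2\eta$ above. Hence
$$-2\le\tilde V_h-U_h^j\le2^j+2,\qquad\|G_h^j\|_\infty\le6\cdot2^j. \tag{15}$$
The sequences $(U^j_h)_h$ and $(G^j_h)_h$ are determined by the rounded weight vectors of $\tilde q_h$ at the multiples of $2^j$. So they range over a fixed set of $\exp(O(d\iota H/2^j))$ candidates.

Apply Lemma 6(b), with $R=12\cdot2^j$, to every candidate for $G^j$ that is bounded by $6\cdot2^j$. We obtain
$$\|e(G^j_{h+1})\|_\Lambda^2\le O(\iota)\gamma^2S_h^j+\gamma\chi_h^j,\qquad\sum_h\chi_h^j=O\big(4^j(dH/2^j+1)\iota\big)=O(dH^2\iota). \tag{16}$$
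Here $\chi_h^j\ge0$, and $S_h^j$ is the quantity $S_h$ of that lemma for the noise of $G^j_{h+1}$.

*Step 2: total variance.* Fix $j$. For episode $i$ write
$$y_h=U_h^j(s_h^i),\qquad b_h=\mathbb P_h^iU^j_{h+1}(x_h^i),\qquad\xi_h^i=y_{h+1}-b_h.$$
By (6), (12) and (15), $b_h\le y_h+3$. Therefore
$$(\xi_h^i)^2=(H-y_{h+1})^2-(H-b_h)^2+2(H-b_h)\xi_h^i\le(H-y_{h+1})^2-(H-y_h)^2+6H+2(H-b_h)\xi_h^i.$$
Summing over $h$ leaves at most $7H^2$ plus martingale differences bounded by $2H^2$.

Apply Azuma's inequality to all $e^{O(dH\iota)}$ candidates for $U^j$, and use $W\ge dH^3$. Writing $\mathbb E_i$ for expectation given the past of the transition, we get
$$\sum_{i,h}(\xi_h^i)^2=O(\iota WH^2),\qquad\sum_i\mathbb E_i(\xi_h^i)^2\le\sum_i(\xi_h^i)^2+O(\iota WH)\quad\text{for each }h.$$
By (12), each residual in $\hat S_h^W$ is within $\eta$ of the corresponding $\xi_h^i$. Hence $\sum_h\hat S_h^W=O(\iota^2WH^2)$. The noise of $G^j$ is the difference of the noises of $U^j$ and $U^{j+1}$, so
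$$\sum_jS_h^j=O(\hat S_h^W+\iota^2WH)=O(\iota^2WH^2u_h^W). \tag{17}$$

*Step 3: the reward term.* Fix $h$ and let $F=\tilde V_{h+1}-U^0_{h+1}$, which takes values in $[0,1]$. Let $I^*$ be the set of pairs (episode, step $\ge2$) at which a main reward filter has accepted a point in the current reward epoch. Then $|I^*|\le n:=12dH\iota$.

The set $I^*$ and the states visited at those pairs determine $F$. To see this, replay the pairs in order.

- The reward filters of steps $\ge2$ at the start of an episode determine every $\tilde q_{h'}$.
- By line 4 of Algorithm 2, the accepted action is then determined by the state.
- Its reward is determined because the reward functions are deterministic and fixed in advance.

The same replay defines a function $F^{I,\mathbf s}$ with values in $[0,1]$ for every set $I$ of earlier pairs in the epoch and every $\mathbf s\in\mathcal S^I$. Entries with no reward-unknown action are skipped.

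Let $Y^{I,\mathbf s}$ be the process $Y(1/\gamma)$ from the proof of Lemma 6, for the noise of $F^{I,\mathbf s}$, evaluated at episode $k$. We omit from it the transitions that generate the states indexed by $I$.

Let $\mathbb E_{I,\mathbf s}$ refer to the interaction in which those states are set to $\mathbf s$ instead of being drawn. All other transitions keep their conditional laws, so $\mathbb E_{I,\mathbf s}Y^{I,\mathbf s}\le1$.

Every kernel $\mathbb P_{h'}^{i'}(\cdot\mid s,a)$ is dominated by the fixed measure $\sum_{l=1}^d|\mu^l_{h',i'}|$, whose mass is at most $d^{3/2}$. Let $\nu_I$ be the product of these measures over the omitted transitions, and let $s_I$ be the actual states indexed by $I$. Replacing those kernels by their dominating measures and using Tonelli's theorem gives
$$\mathbb E\,Y^{I,s_I}\le\int\mathbb E_{I,\mathbf s}Y^{I,\mathbf s}\,\nu_I(d\mathbf s)\le d^{3|I|/2}.$$
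So $\sum_{|I|\le n}Y^{I,s_I}$ has mean at most $(1+Td^{3/2})^n$. By Markov's inequality, $\log Y^{I^*,s_{I^*}}\le O(dH\iota^2)$ at the required confidence.

By (2), each omitted transition adds at most $\gamma/4$ to $\|e(F)\|^2_\Lambda$. Treating the others as in (20), with $R=1$, yields
$$\|e(F)\|_\Lambda^2\le3\gamma d\iota+\gamma\log Y^{I^*,s_{I^*}}+\gamma n/4=O(\gamma dH\iota^2). \tag{18}$$

*Step 4: combining the terms.* By Lemma 3 and $\mathcal E$, we have $\|e(V_{h+1}-\tilde V_{h+1})\|_\Lambda\le\kappa\sqrt\gamma$. Insert this and (16)–(18) in (14), and apply the Cauchy–Schwarz inequality over $j$:
$$3\|e(V_{h+1})\|_\Lambda\le O(\iota^2)\,\gamma H\sqrt{Wu_h^W}+\sqrt\gamma\,\zeta_h,\qquad\sum_h\zeta_h^2=\tilde O(dH^2).$$
By summing $\zeta_h^2$ over the $O(\iota^2)$ pairs $(W,\gamma)$, we may take $\zeta_h$ independent of them.

Put $\sigma_h=\zeta_h^2/\sqrt{HN}$. Then $\sum_h\sigma_h=\tilde O(\epsilon)$, and
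$$\sqrt\gamma\,\zeta_h\le\gamma\sqrt{HN}+\sigma_h\le\gamma H\sqrt{Wu_h^W}+\sigma_h.$$
The constant in $O(\iota^2)$ does not depend on $c$. So for large $c$ and $W=W_h$, we get $3\|e(V_{h+1})\|_\Lambda\le\beta_h\gamma+\sigma_h$. Now (4) proves the claim wherever some filter knows $x$. Elsewhere the error is at most $H\le2\beta_h$. ∎

**Lemma 5.** The coarse filters accept $\tilde O(K/(HN))$ points in total. Moreover,
$$\sum_{k,h}(\delta_h^{W_h}+\delta_h^N)=\tilde O(HNB_\mu+1),\qquad\sum_{k,h}\big(\beta_h\gamma_h^{W_h}+\kappa^2\sqrt{HN}\gamma_h^N\big)(x_h^k)=\tilde O(K\epsilon).$$

*Proof.* There are $O(K/L)$ stages, each with at most $12dH\iota/\gamma_0=\tilde O(d^5H^5)$ coarse acceptances. This gives the first claim and the same bound on the number of segments. Since $W\le2HN$, there are $\tilde O(K/W)$ $W$-windows.

Within a window, $A_h^W$ starts at $W/H$. Its final values $\bar A_h$ satisfy $\sum_h\bar A_h\le3W$, because $\sum_hu_h^W=2$. Each failure of (7) multiplies $A_h^W$ by at least $1+2/N$. So (7) fails at most $N\log(3H)$ times per window and step.

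If $W_h=W>N$, then (7) failed for $W/2$. A $W$-window consists of at most two $W/2$-windows. Thus only $O(N\iota)$ episodes of a $W$-window have $W_h=W$, and this is trivial for $W=N$. In each of them, $\delta_h^W$ is at most $1/(6dT)$ plus $3H$ times the variation of $\mu_h$ in the window. Summing over windows, steps and $W$ bounds the sum of $\delta_h^{W_h}$. The sum of $\delta_h^N$ is at most $3HNB_\mu+1$.

When $W_h=W$, (7) gives $\beta_h\le\kappa^2H\sqrt{2W\bar A_h/N}$. By (9) and the Cauchy–Schwarz inequality, one $W$-window contributes at most
$$\tilde O\Big(dH\sum_h\sqrt{W\bar A_h/N}\Big)=\tilde O(W\epsilon).$$
Likewise, the backup bonuses contribute $\tilde O(N\epsilon)$ per $N$-window. Summing over windows finishes the proof. ∎

**Proof of Theorem 3.** Work on $\mathcal E$ and the events of Lemmas 4 and 7(b), the latter applied to the planner followed in each episode. Together they have probability at least $1-p$. Put
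$$\hat v_k=\max\{V_1(s_1^k),\ V_1'(s_1^k)-dH\epsilon\}.$$

*Optimism.* In a calm stage, (3), (13), Lemma 4 and Lemma 7(a) give
$$V^*_{1,k}(s_1^k)-\hat v_k\le\sum_h(\rho_h+\delta_h^{W_h}+\sigma_h).$$
In other stages we use the backup planner and (11), obtaining
$$V^*_{1,k}(s_1^k)-\hat v_k\le\sum_h(\rho_h+\delta_h^N)+2dH\epsilon.$$
There are at most $K_0$ such episodes, and $K_0dH\epsilon=O(K\epsilon)$ by (10).

*Overestimation.* We bound $\sum_k[\hat v_k-V^{\pi^k}_{1,k}(s_1^k)]$ by Lemma 7(b). If the backup is followed, its error is at most
$$\rho_h+\delta_h^N+2\kappa^2\sqrt{HN}\gamma_h^N+d\epsilon+\mathbf 1\{\text{reward-unknown}\}.$$
The $H$ terms $d\epsilon$ cancel against the $dH\epsilon$ subtracted in $\hat v_k$.

If the main planner is followed, its error is at most
$$\rho_h+\delta_h^{W_h}+2\beta_h\gamma_h^{W_h}+\sigma_h+\mathbf 1\{\text{reward-unknown}\}+H\,\mathbf 1\{\text{unknown to the coarse filter}\}.$$
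Outside calm stages this holds with $\sigma_h=d\epsilon$, by (11). In total, $\sum_{k,h}\sigma_h=\tilde O(K\epsilon)$.

A stage contains $L/m+\tilde O(d^5H^5)=\tilde O(L/m)$ reward epochs. So there are $\tilde O(dHK/m)$ reward-unknown visits, of which $\tilde O(dHK_0/m)=\tilde O(K/m)$ lie outside calm stages.

The term $V_h(s_h^k)-Q_h(x_h^k)$ vanishes except at such visits. There the greedy action and the played action both have $\bar r_h=1$. So the term is at most $2\|q_h-\tilde q_h\|_\infty\le6/d$ in calm stages, and at most $H$ otherwise. Its total is $\tilde O(dHK/m)$.

*Summation.* Use Lemma 5 and $\sum_{k,h}\rho_h\le3mB_\theta+1$. By (10), both $dHK/N$ and $H^2\sqrt K$ are $O(K\epsilon)$. Hence
$$\text{Dyn-Reg}(K)=\tilde O\big(dHK/m+mB_\theta+K\epsilon+HNB_\mu\big). \tag{19}$$
The last two terms are $O(d^{2/3}H^{4/3}B_\mu^{1/3}K^{2/3})$. If $B_\theta\le dHK$, the first two are $O(\sqrt{dHB_\theta K}+dHK/N)$. If $B_\theta>dHK$, the theorem is trivial. ∎

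## D Auxiliary Lemmas

**Lemma 6.** Consider one filter of gain $\gamma$ for each step. Suppose their labels $\xi_h^i$ are martingale differences in the order of the interaction, with predictable features and $|\xi_h^i|\le R$. Let $Z_h=\|e\|^2_\Lambda$ for filter $h$. Put $v_h^i=(\xi_h^i)^2+\mathbb E_i(\xi_h^i)^2$ and $S_h=R^2+\sum_iv_h^i$. Each of the following holds with probability $1-p'$.

(a) For a given $h$, at all times, $Z_h\le\gamma R^2(3d\iota+\log(1/p'))$.

(b) At a given time, $Z_h\le O(\iota)\gamma^2S_h+2\gamma R^2t_h$ for all $h$, where $t_h\ge0$ and $\sum_ht_h\le2+2\log(1/p')$.

*Proof.* Sums run over the accepted points of one filter. Since $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$, the process
$$Y(\alpha)=\exp\Big(\sum\big(2\alpha\bar\omega\xi z-2\alpha^2\bar\omega^2z^2v\big)\Big)$$
is a supermartingale for each $\alpha>0$ (cf. Bercu & Touati, 2008). By (2),
$$Z\le\frac{\gamma^2}4\sum\xi^2+\frac{\log Y(\alpha)}\alpha+\sum(2\alpha\bar\omega v-1)\bar\omega z^2. \tag{20}$$
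For $\alpha_0=1/(\gamma R^2)$, the last sum is nonpositive. Lemma 1 bounds the first term by $3\gamma R^2d\iota$, and Ville's inequality proves (a).

For (b), use the grid consisting of $\alpha_0$ and the values $2^{-l}/(\gamma^2R^2)$ for $0\le l\le\lceil\log_2(2K+1)\rceil$. Let $g$ be its size. Let $\ell_h$ be the maximum of $\log Y_h(\alpha)$ over the grid and over time. Put $\ell_0=\log(gH)=O(\iota)$ and $t_h=(\ell_h-\ell_0)_+$.

Choose one grid value for each step in a set $I$, and stop each $Y_h$ when it first exceeds $e^{\ell_0+y_h}$, where $y_h\ge0$. Only one factor moves at each transition, so the product is a supermartingale. A union bound over the grid choices gives
$$\Pr(t_h>y_h\text{ for all }h\in I)\le\prod_{h\in I}e^{-y_h}/H.$$
Write $e^{t_h/2}=1+\int_0^\infty\frac12e^{y/2}\mathbf 1\{t_h>y\}\,dy$ and expand the product over $h$. This gives $\mathbb E\,e^{\sum_ht_h/2}\le(1+1/H)^H\le e$, and Markov's inequality bounds $\sum_ht_h$.

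If $\ell_h>2\ell_0$, then $\ell_h\le2t_h$. So (20) with $\alpha_0$ gives $Z_h\le\gamma^2S_h/4+2\gamma R^2t_h$.

Otherwise choose the grid value with $1/2<\alpha\gamma^2S_h\le1$, and let $Z^*$ be the running maximum of $Z_h$. By (2) and (20),
$$Z^*\le\gamma^2S_h/4+4\ell_0\gamma^2S_h+Z^*/2.$$
Hence $Z_h=O(\iota)\gamma^2S_h$. ∎

**Lemma 7.** Suppose functions $Q_h$ with values in $[0,H]$ are chosen before each episode $k$. Let $V_h=Q_h^\vee$ and $E_h=Q_h-r_h^k-\mathbb P_h^kV_{h+1}$.

(a) If $E_h\ge-c_h$ everywhere, then $V^*_{1,k}\le V_1+\sum_hc_h$.

(b) With probability $1-p/4$,
$$\sum_k(V_1-V_{1,k}^{\pi^k})(s_1^k)\le\sum_{k,h}\big[E_h(x_h^k)+V_h(s_h^k)-Q_h(x_h^k)\big]+O(H^2\sqrt{K\iota}).$$

*Proof.* Telescoping gives, for every policy $\pi$,
$$V_1(s)-V^\pi_{1,k}(s)=\mathbb E_\pi\Big[\sum_h\big(E_h(x_h)+V_h(s_h)-Q_h(x_h)\big)\,\Big|\,s_1=s\Big].$$
For (a), take $\pi$ optimal and use $V_h(s_h)\ge Q_h(x_h)$. For (b), take $\pi=\pi^k$ and apply Azuma's inequality across episodes, noting that each inner sum is $O(H^2)$ in absolute value. ∎
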